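# The Cost of Greedy Candidate Selection in STDMA Networks: Sharp Arithmetic Laws for One-Hop Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distributed scheduler of Soldati, Johansson and Johansson, in which a link competes for a new slot only if its congestion price is a local maximum. For one-hop flows with utilities $w_l\ln s_l$, link $l$ obtains the long-run rate $w_l/\kappa$. This is exact if power control admits every candidate, and holds up to a constant if its delay is bounded. We show that $\kappa$ is governed by the arithmetic of the weights. Consider connected bounded-degree networks with $L$ links and weights in $[1/2,1]$. If the weights along every path of at most $r$ links in the price-comparison graph are rationally independent, the worst case of $\kappa$ is $\Theta(L^{1/r}+\ln L/\ln\ln L)$, uniformly in $r$. For fully independent weights it is $(1+o(1))\ln L/\ln\ln L$. On a square mesh with uniformly random weights, $\kappa=\Theta(\ln\ln L/\ln\ln\ln L)$ with high probability. For multi-hop flows we identify the form of every possible limit, but do not prove convergence.

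**Categories and Subject Descriptors:** C.2.2 [Computer-Communication Networks]: Network Protocols.

**General Terms:** Performance, Theory.

**Keywords:** Spatial reuse, proportional fairness, local scheduling, equidistribution, smoothed analysis.

## 1. INTRODUCTION

A wireless mesh owes its capacity to spatial reuse, and a distributed protocol must find that reuse from local information. Soldati, Johansson and Johansson [12] proposed to build a spatial-reuse TDMA (STDMA) schedule one slot at a time. Flow control supplies link prices, the links whose prices are local maxima become candidates, and power control admits some of them. On a ten-node example, this greedy choice of candidates cost only 1.9% of the utility. What does it cost on a large network?

The usual analysis of imperfect scheduling starts from an approximation ratio that holds in every slot [9]. Here that ratio is of order $1/L$, because nearly equal prices may have a single local maximum. A better guarantee must show that the feedback between prices and schedule cannot sustain such patterns.

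Local-extremum rules have been studied elsewhere. With one-hop flows and equal weights, the protocol reduces to scheduling by edge reversal, whose rate was determined by Barbosa and Gafni [2] and can be as low as $1/L$. A variant for rationally related rates appears in [1]. With general weights, it is essentially the local-minimum fair queueing of Luo, Cheng and Lu [11], which guarantees a flow its weighted share of one channel, again of order $1/L$. Conservative parallel simulation uses the same rule with freshly randomized clocks, and then efficiency does not vanish with size [10, 6]. Constant-time wireless schedulers also use fresh randomness [8]. For periodic clocks with incommensurate weights, we know of no earlier general guarantee better than order $1/L$.

This paper makes two main contributions, both for one-hop flows with comparable weights. First, we determine the worst-case loss on bounded-degree networks at every level of rational independence. Irrational ratios between neighboring weights already improve the guaranteed rate from order $1/L$ to order $1/\sqrt L$. Almost all weights give order $\ln\ln L/\ln L$. Second, we determine the worst-case loss on networks of polynomial growth when the weights are randomly perturbed once, in the manner of smoothed analysis [13]. It is much smaller, but still unbounded. The matching lower bounds all hold on the square mesh.

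Section 2 gives the model and Section 3 describes the limiting allocation. Section 4 states the guarantees, Section 5 discusses a repair, and Section 6 shows that the guarantees are tight. Section 7 concludes, and the Appendix contains the proofs.

## 2. NETWORK MODEL

### 2.1 Links and flows

There are $L$ directed links of unit rate, each joining two neighboring nodes. Link $l$ *hears* link $m\ne l$ if an endpoint of $m$ is the transmitter of $l$ or a neighbor of that transmitter. These are the comparisons made in [12, Section 5.1].

The *hearing graph* has an arc from $m$ to $l$ whenever $l$ hears $m$. We assume that the links form a connected network. Links with a common node hear each other, so the hearing graph is strongly connected. Let $D$ be its diameter, and let $\Delta\ge1$ bound its in- and out-degrees. A *path* is a sequence of distinct links, each of which hears its predecessor.

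Flow $p$ follows a fixed route of $h_p$ links and has utility $w_p\ln s_p$, with $w_p>0$. As suggested in the appendix of [12], every link carries a flow that uses only that link. Traffic is *one-hop* if there are no other flows. We then index the weights by links.

The $n\times n$ *mesh* has nodes $\{0,\dots,n-1\}^2$. Nodes at distance one are neighbors and are joined by a link in each direction, so $L=4n(n-1)$. Throughout,
$$g(x)=\frac{\ln x}{\ln\ln x}.$$

### 2.2 The greedy protocol

Let $\bar c^{(k)}$ be the average link rates of the schedule with $k$ slots, and put $z_l(k)=k\bar c^{(k)}_l$. The protocol starts from any positive $\bar c^{(k_0)}$. The *TDMA start* has $k_0=L$ and $z_l(k_0)=1$. Each iteration has three steps.

1. Compute the Lagrange multipliers, or prices, $\lambda_l$ for maximizing total utility under capacities $\bar c^{(k)}$.
2. Make $l$ a candidate if its price exceeds that of every link it hears. Ties are resolved by a fixed order of the links.
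3. Admit a subset of the candidates to slot $k+1$.

We speak of *$B$-admission* if a link that is a candidate for $B$ consecutive slots is admitted to at least one of them. Thus $B=1$ means that all candidates are admitted.

If the links can be partitioned into $B$ feasible transmission groups, then cycling through the groups provides $B$-admission. On the mesh, $B$ can be taken independent of $n$ when the path-loss exponent exceeds 2 and an isolated link has some SINR margin: group the links by direction and by position modulo a large constant. Our negative results hold for every admission rule, including optimal power control.

## 3. THE LIMITING ALLOCATION

### 3.1 Arbitrary routing

Comparing prices forces them to agree in the limit.

**PROPOSITION 3.1.** *Under $B$-admission, suppose that $\bar c^{(k)}$ converges. Then all prices tend to one finite number $\lambda^\infty>0$, and $s_p\to w_p/(\lambda^\infty h_p)$ for every flow.*

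The proof is in Appendix A. The interference structure therefore affects a limit only through one scalar.

### 3.2 One-hop traffic

Here $\lambda_l=kw_l/z_l(k)$. Link $l$ behaves as a clock that shows $z_l/w_l$ and may advance only when it is behind all the clocks it hears.

**THEOREM 3.2.** *For one-hop traffic there is a number $\kappa>0$, determined by the hearing graph, the weights, the start and the tie order, with the following properties. Every admission rule satisfies $\limsup_k\bar c_l^{(k)}\le w_l/\kappa$ for all $l$. Under $B$-admission, $\liminf_k\bar c_l^{(k)}\ge w_l/(B\kappa)$ for all $l$.*

The proof is in Appendix A. We call $\kappa$ the *slowdown*.

Suppose that the weights lie in $[1/2,1]$ and the links split into $B$ feasible groups. The proportionally fair optimum then has a weighted geometric mean rate between $1/B$ and $1$. With $B$-admission, the protocol falls short of it by a factor between $\kappa/B$ and $2B\kappa$. So for bounded $B$, the slowdown is the loss up to a constant.

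## 4. PERFORMANCE GUARANTEES

Traffic is one-hop in this section. Scaling all weights does not change the protocol, so we assume $w_l\le1$. The start and the tie order are arbitrary.

### 4.1 Independent weights

Call the weights *$r$-independent* if those on each path of at most $r$ links are linearly independent over $\mathbb Q$. All weights are 1-independent. They are 2-independent if $w_l/w_m$ is irrational whenever $l$ hears $m$. Call them *generic* if all $L$ are linearly independent over $\mathbb Q$, which holds for almost every weight vector.

Let $W_r$ be the sum of $w_{l_1}\cdots w_{l_r}$ over all paths $(l_1,\dots,l_r)$.

**THEOREM 4.1.** *For one-hop traffic with $r$-independent weights in $(0,1]$,*
$$\kappa\le r\max\{1,(W_r/r!)^{1/r}\}.\tag{1}$$
*Consequently, for fixed $\Delta$, we have $\kappa=O(L^{1/r}+g(L))$ uniformly in $r$, and generic weights satisfy $\kappa\le(1+o(1))g(L)$.*

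The proof is in Appendix B. A large slowdown requires many clocks to tick in quick succession along a path, and independence limits how often this can happen.

### 4.2 Random weights

A network has *growth $(\Delta,d)$*, for an integer $d\ge1$, if for every $\rho\ge1$ at most $\Delta\rho^d$ links lie within $\rho$ steps of any link in the undirected hearing graph. The mesh has $d=2$.

**THEOREM 4.2.** *Consider one-hop traffic on a network of growth $(\Delta,d)$. Let the weights be drawn independently, each uniformly from its own interval of length $\eta>0$ within $[1/2,1]$. There are $C$ and $L_0$, depending only on $\Delta$ and $d$, such that for $L\ge L_0$, with probability at least $1-1/L$,*
$$\kappa\le C\,g\!\left(\min\left\{L,\frac{\ln L}{\eta}\right\}\right).\tag{2}$$

The proof is in Appendix C. Some groups of clocks do stay aligned for a long time. We show that, at every time scale, such groups are too sparse to matter.

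## 5. IMPLEMENTATION ASPECTS

Theorem 4.2 requires one random choice per link. If links can keep drawing random numbers, the dependence on $L$ disappears, as the experience with parallel simulation suggests [10, 6]. Proposition 3.1 indicates how to do this for any routing.

Put $y_l=\sum_{p\ni l}w_p/h_p$. In the *dithered protocol*, link $l$ announces $y_l/(z_l+U_l)$ in place of its price. Here $U_l$ is uniform on $[0,1)$ and is redrawn independently after each admission of $l$. The link gives flow $p$ the fraction $w_p/(h_py_l)$ of its rate. Let $\Lambda$ be the largest sum of $y_m$ over a link and the links it hears.

**PROPOSITION 5.1.** *For any routing, under $B$-admission, the dithered protocol almost surely satisfies $\liminf s_p\ge w_p/(eB\Lambda h_p)$. If nodes have at most $\nu$ neighbors, this is at least $1/(eB(\nu+1))$ times the rate of flow $p$ in any limit described by Proposition 3.1.*

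The proof, in Appendix A, uses the classical first-moment count of increasing sequences [5].

## 6. EXAMPLES

The mesh attains the order of every asymptotic bound in Section 4.

**THEOREM 6.1.** *Consider one-hop traffic on the $n\times n$ mesh with the TDMA start, and let $n\to\infty$.*

*(a) With unit weights and a suitable tie order, $\kappa=L$.*

*(b) All generic weights in $[1-n^{-3},1]$ give $\kappa=(1+o(1))g(L)$.*

*(c) For every $r\ge2$, some $r$-independent weights in $[1-n^{-3},1]$ give $\kappa=\Omega(L^{1/r}+g(L))$.*

*(d) Independent uniform weights on $[1-\eta,1]$, with $0<\eta\le1/2$, give $\kappa=\Omega(g(\min\{L,\ln L/\eta\}))$ with probability tending to one.*

*Parts (b)–(d) hold for every tie order, and their constants are absolute.*

The proof is in Appendix D. Part (a) is the known worst case of edge reversal [2].

| Weights in $[1/2,1]$ | Slowdown on the mesh |
|---|---|
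| Unrestricted, worst case | $L$ |
| $r$-independent, worst case | $\Theta(L^{1/r}+\ln L/\ln\ln L)$ |
| Generic, worst case | $(1+o(1))\ln L/\ln\ln L$ |
| Uniformly random, with high probability | $\Theta(\ln\ln L/\ln\ln\ln L)$ |

Table 1: The cost of greedy candidate selection for one-hop traffic.

The obstruction is a ring of $\ell$ clocks whose phases wind once around the circle. While it lasts, the ring is served one link at a time, and the rest of the network must wait for it. Similar defects set the pace of cyclic cellular automata [3]. Here the defects dissolve as the phases drift, so we need enough rings that some defect is present for a constant fraction of the time.

Theorem 4.2 fails without its growth assumption. Appendix D gives bounded-degree networks on which uniformly random weights in $[1/2,1]$ yield $\kappa=\Omega(g(L))$ with high probability.

## 7. CONCLUSIONS

For one-hop traffic with comparable weights, we have determined the worst-case cost of selecting local price maxima on bounded-degree networks. It ranges from a complete loss of spatial reuse to a sublogarithmic factor, according to the rational relations among the weights. A single random perturbation reduces it further on networks of polynomial growth, but does not make it bounded.

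These are long-run results, and we have not bounded the time needed to approach the limit. For multi-hop traffic with the original equilibrium prices, the clocks are coupled. Convergence in that case remains open, as does an analogue of Theorem 4.1.

## APPENDIX

### A. Limits and chains

**Proof of Proposition 3.1.** The optimality conditions give $s_p=w_p/\sum_{m\in p}\lambda_m$. The one-hop flow on link $l$ shows that $\lambda_l>0$, so the link is saturated. It also shows that $\lambda_l$ is continuous in positive capacities, since the unique optimal rate vector is. Moreover,
$$\min_pw_p\le\lambda_l\bar c_l\le\sum_pw_p.$$

Let $C_1$ be the ratio of the upper bound to the lower one. If $l$ hears $m$ and is admitted, then $\lambda_l\ge\lambda_m$, so $z_l\le C_1z_m$ just before the admission. Hence
$$z_l(k)\le\max\{z_l(k_0),\,C_1z_m(k)+1\}\quad\text{for all }k.$$

An empty slot rescales all prices equally and preserves the nonempty candidate set. Thus some link is admitted in every $B$ consecutive slots, and $\sum_lz_l$ grows linearly. By strong connectivity, every $z_l$ does. The limiting capacities are therefore positive, and the prices converge.

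Each link is admitted infinitely often, so its limiting price is at least that of each link it hears. Strong connectivity makes all these prices equal. □

For one-hop traffic, we represent the schedule by a heap of pieces, as in [4]. Link $l$ has *ticks* at the virtual times $(z_l(k_0)+j)/w_l$, for $j=0,1,\dots$, and each admission consumes its first remaining tick. Order all ticks by time, and then by the tie order.

A *chain* is an increasing sequence of ticks in which the link of each tick equals or hears the link of the preceding one. The *height* of a tick is the largest number of ticks in a chain ending there.

**LEMMA A.1.** *A tick of height $h$ is consumed no earlier than slot $k_0+h$. Under $B$-admission, it is consumed no later than slot $k_0+Bh$.*

**Proof.** The price of a link is $k$ divided by the time of its first remaining tick. So a link becomes a candidate with a given tick exactly when all earlier ticks of itself and of the links it hears have been consumed. It remains a candidate until admitted. The largest height among those earlier ticks is $h-1$, taken as zero if there are none. Induct on $h$. □

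Extend the ticks periodically back to time zero. This changes heights by a bounded amount. Define the *phase* $\psi_l(t)=\{z_l(k_0)-w_lt\}$, where braces denote the fractional part. The first tick of $l$ at or after $t$ occurs at $t+\psi_l(t)/w_l$. Let $H[u,v)$ be the largest number of ticks in a chain within the time interval $[u,v)$.

We use the Kronecker–Weyl theorem (see [7]) in two forms.

- A line $\psi-tw$ modulo one is equidistributed in its closure, which is a translate of a subtorus. The closure is the whole torus if the coordinates of $w$ are independent over $\mathbb Q$.
- A sequence $\psi-j\alpha$ is equidistributed in the torus if $1$ and the coordinates of $\alpha$ are independent over $\mathbb Q$.

Both apply to subsets of the unit cube defined by finitely many linear equations and inequalities. Indeed, the closure meets the cube in finitely many flat pieces, and a hyperplane either contains a piece or meets it in a null set.

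**LEMMA A.2.** *For every $T>0$, the limits*
$$\bar H(T)=\lim_{U\to\infty}\frac1U\int_0^UH[t,t+T)\,dt,\qquad\kappa=\lim_{U\to\infty}\frac{H[0,U)}U$$
*exist. With $w_{\min}=\min_lw_l$, they satisfy*
$$\frac{\bar H(T)}{T+D/w_{\min}}\le\kappa\le\frac{\bar H(T)}T.\tag{3}$$
*For generic weights, $\bar H(T)$ is the expectation of $H[0,T)$ under independent uniform initial phases.*

**Proof.** Finitely many linear comparisons of the phases at time $t$ determine $H[t,t+T)$. Equidistribution gives both statements about $\bar H$.

Cut a chain in $[0,U)$ along a grid of spacing $T$, and average over the offset of the grid. This yields
$$H[0,U)\le O(1)+\frac1T\int_0^UH[t,t+T)\,dt.$$

Conversely, two ticks at least $D/w_{\min}$ apart can be joined by a chain: follow a shortest path and take the next tick on each intermediate link. So longest chains in intervals of length $T$, separated by gaps of $D/w_{\min}$, can be concatenated. Averaging over the offset gives
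$$H[0,U+T)\ge\frac1{T+D/w_{\min}}\int_0^UH[t,t+T)\,dt.$$
The lower and upper limits of $H[0,U)/U$ thus lie between the two sides of (3). Letting $T\to\infty$ shows that they agree. □

**Proof of Theorem 3.2.** Clearly $\max_lw_l\le\kappa\le\sum_lw_l$. Up to a bounded error, a tick at time $t$ has height between $H[0,t-D/w_{\min})$ and $H[0,t+1)$. The $j$th tick of link $l$ therefore has height $(\kappa+o(1))j/w_l$. Apply Lemma A.1. □

**Proof of Proposition 5.1.** Lemma A.1 also holds for the ticks $(z_l(k_0)+j+U_{l,j})/y_l$. Their times are independent, and the densities of the ticks of $l$ sum to at most $y_l$. Summing backwards over link sequences, the expected number of chains with $K$ ticks before time $T$ is at most $L(\Lambda T)^K/K!$.

For $K=\lceil(1+\varepsilon)e\Lambda T\rceil$, this is at most $L(1+\varepsilon)^{-K}$, which is summable over integers $T$. The Borel–Cantelli lemma and Lemma A.1 give $\liminf\bar c_l^{(k)}\ge y_l/(eB\Lambda)$ almost surely. The first claim follows.

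A limit in Proposition 3.1 has link rates $y_l/\lambda^\infty$. The rates at any node sum to at most one, so $\Lambda\le(\nu+1)\lambda^\infty$. □

### B. Independent weights

Assume $w_l\le1$. The *span* of a chain is the time from its first tick to its last. A *burst* is a chain of $r$ ticks with span less than one. Ticks of one link are at least one time unit apart. Hence a burst runs along a path, and is determined by that path and its starting time.

**LEMMA B.1.** *If the weights on a path $(l_1,\dots,l_r)$ are independent over $\mathbb Q$, then its bursts of span less than $y\in(0,1]$ occur at the long-run rate*
$$w_{l_1}\cdots w_{l_r}\,\frac{y^{r-1}}{(r-1)!}.$$
*For arbitrary weights in $(0,1]$ and independent uniform phases, this is their expected number per unit time.*

**Proof.** Link $l_1$ ticks at rate $w_{l_1}$. Between its ticks, the phase of $l_i$ moves by $-w_{l_i}/w_{l_1}$. The other $r-1$ phases, observed at these ticks, are therefore equidistributed in the first case. They are uniform in the second.

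The waiting times $\psi_{l_i}/w_{l_i}$ have joint density $w_{l_2}\cdots w_{l_r}$ on a box containing $[0,1)^{r-1}$. Up to a null set, the required burst occurs exactly when they are increasing and less than $y$. That region has volume $y^{r-1}/(r-1)!$. □

**Proof of Theorem 4.1.** Take a chain of $K=H[0,U)$ ticks in $[0,U)$. Let $\sigma_1,\dots,\sigma_{K-r+1}$ be the spans of its *windows* of $r$ consecutive ticks. Each gap between ticks belongs to at most $r-1$ windows, so
$$\sum_i\sigma_i\le(r-1)U.\tag{4}$$
For $0<x\le1$, it follows that
$$(K-r+1)x-(r-1)U\le\sum_i(x-\sigma_i)^+=\int_0^x\#\{i:\sigma_i<y\}\,dy.$$
The windows counted on the right are distinct bursts. Divide by $U$, and use Lemma B.1 and bounded convergence to obtain
$$\kappa x\le r-1+\frac{W_rx^r}{r!}.$$
Take $x=1$ if $W_r\le r!$, and $x=(r!/W_r)^{1/r}$ otherwise. This proves (1).

Now $W_r\le L\Delta^r$. Let $r_0$ be the least positive integer with $r_0!\ge L\Delta^{r_0}$. Stirling's formula gives $r_0=(1+o(1))g(L)$. If $r\ge r_0$, or if the weights are generic, apply (1) with $r_0$ to get $\kappa\le r_0$. If $r<r_0$, then $r!\ge(r/e)^r$ gives $\kappa\le\max\{r_0,e\Delta L^{1/r}\}$. □

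### C. Random weights

Put
$$X=\frac{\ln L}\eta,\qquad q=X^{-3},\qquad b=\lceil4g(X)\rceil,\qquad A=8d+9,\qquad r=Ab.$$
Since $X\ge\ln L$, we may assume that $X$ is large in terms of $\Delta$ and $d$. We have $b^b=X^{4+o(1)}$ and $(r-1)!=X^{4A+o(1)}$, while $r$, $4^b$ and $\Delta^r$ are $X^{o(1)}$.

In this section the initial phases are independent and uniform, and independent of the weights. A path of $r$ links is *busy* in an interval $I$ if more than $q|I|$ of its bursts start in $I$.

**LEMMA C.1.** *If $I$ has integer endpoints and length $\tau\ge1$, a given path is busy in $I$ with probability at most $X^{-1}\tau^{-d}$.*

**Proof.** Suppose first that $\tau<X^{32}$. By Lemma B.1, the probability of even one burst is at most
$$\frac{\tau}{(r-1)!}\le X^{-32d-4+o(1)}\le X^{-1}\tau^{-d}.$$

Now let $\tau\ge X^{32}$. Split the path into $A$ disjoint subpaths of $b$ links, and let $(m_1,\dots,m_b)$ be one of them. A *pattern* is a sequence of integers
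$$j_1\le\dots\le j_b\le j_1+b$$
such that $j_1/b$ lies in $I$ extended by one unit to the right. Each $j_1$ starts at most $4^b$ patterns. A pattern *occurs* if $\psi_{m_i}(j_i/b)<1/b$ for all $i$, which has probability $b^{-b}$. The number $Y$ of patterns that occur satisfies
$$\mathbb EY\le2b\tau(4/b)^b\le q\tau/2.$$

A burst of the full path that starts in $I$, with ticks $t_i$ on the links $m_i$, makes the pattern $j_i=\lfloor bt_i\rfloor$ occur. Different bursts of this path occupy disjoint time intervals. They therefore use different ticks of $m_1$ and give different patterns. So a busy path has $Y>q\tau$ on each subpath.

To bound the variance, put $s=\sqrt\tau$ and consider one link at two times at least $s$ apart. Its first phase is uniform and independent of its weight. The phase increment is uniform on an interval of length at least $\eta s$, so modulo one its density is at most $1+1/(\eta s)$. Two patterns with $|j_1-j_1'|\ge b(s+1)$ therefore have covariance at most
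$$b^{-2b}\left[\left(1+\frac1{\eta s}\right)^b-1\right]\le b^{-2b}\frac{2b}{\eta s},$$
where we used $b\le\eta s$. For each pattern, at most $5bs4^b$ patterns fail this separation condition. Hence
$$\operatorname{Var}Y\le5bs4^b\,\mathbb EY+\frac{2b}{\eta s}(\mathbb EY)^2\le\frac{7b4^b}\eta\,\tau^{3/2}.$$
Chebyshev's inequality gives
$$\Pr(Y>q\tau)\le\frac{28b4^b}{\eta q^2\sqrt\tau}\le X^8\tau^{-1/2}\le\tau^{-1/4}.$$
The $A$ subpaths are independent, so the path is busy with probability at most $\tau^{-A/4}\le X^{-1}\tau^{-d}$. □

Let $T$ be the power of two in $[L^4,2L^4)$. By a *dyadic interval* we mean a dyadic subinterval of $[0,T)$ of length at least one. Put $J=\lceil9\ln L\rceil$ and $Q=Jr^2\Delta^r$.

**LEMMA C.2.** *With probability at least $1-L^{-2}$, both of the following hold.*

*(i) No path is busy in $[0,T)$.*

*(ii) For every dyadic interval $I$ and every link $l$, at most $Q$ paths starting within distance $|I|$ of $l$ are busy in $I$.*

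**Proof.** There are at most $L\Delta^r\le LX$ paths. By Lemma C.1, (i) fails with probability at most $L^{-3}$.

For (ii), fix $I$ and $l$. At most $\Delta^r|I|^d$ paths are in question, and their probabilities of being busy sum to at most $\Delta^r/X\le1/e$. Link-disjoint paths are independent. The probability that $J$ disjoint ones are busy is thus at most $e^{-J}\le L^{-9}$.

Otherwise, a maximal disjoint family of these busy paths covers fewer than $Jr$ links and meets all the others. Each link lies on at most $r\Delta^r$ paths, so at most $Q$ are busy. A union bound over at most $4L^5$ pairs $(I,l)$ completes the proof. □

**LEMMA C.3.** *Properties (i) and (ii) imply $H[0,T)\le4rT$.*

**Proof.** Take a chain of $K$ ticks in $[0,T)$. By (4), all but at most $(r-1)T$ of its windows are bursts.

Assign each such burst to the largest dyadic interval that contains its starting time and in which its path is busy. This interval exists, because one burst makes a path busy in a unit interval. By (i) it has a parent, in which the path is not busy. So at most $2q|I|$ bursts of any one path are assigned to an interval $I$.

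Suppose that the chain has $K_I$ ticks in $I$. Split them into at most $1+K_I/|I|$ runs of at most $|I|$ consecutive ticks. Each run stays within distance $|I|$ of its first link. By (ii), the number of bursts assigned to $I$ is at most
$$\left(1+\frac{K_I}{|I|}\right)Q\cdot2q|I|=2qQ(|I|+K_I).$$

Summing over all dyadic intervals other than $[0,T)$ gives at most $2qQ(T+K)\log_2T$ bursts. Since $2qQ\log_2T\le X^{-1+o(1)}\le1/2$, we obtain
$$K-r+1\le(r-1)T+\tfrac12(T+K),$$
and hence $K\le4rT$. □

**Proof of Theorem 4.2.** The weights are almost surely generic, so Theorem 4.1 covers the case $X>L$.

In the other case, apply Markov's inequality to Lemma C.2. With probability at least $1-1/L$ over the weights, the conditional probability over the phases that (i) or (ii) fails is at most $1/L$. We always have $H[0,T)\le LT$. For such weights, Lemmas A.2 and C.3 give
$$\kappa\le\bar H(T)/T\le4r+1=O(g(X)).\qquad\square$$

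### D. Lower bounds

A *ring* is a path of $\ell$ links, numbered $0,\dots,\ell-1$, such that link $0$ hears link $\ell-1$. It is *wound* at time $t$ if
$$\{\psi_i(t)-\psi_{i-1}(t)\}\in\left[\frac1{2\ell},\frac1\ell\right]\qquad\text{for }1\le i<\ell.$$

**LEMMA D.1.** *Let all weights lie in $[1/2,1]$. Consider a family of rings of length $\ell$ whose weights lie in $[1-\delta,1]$, where $0<\delta\le1/2$. Let $\varphi$ be the density of times at which some ring in the family is wound. For $0<T\le1/(2\ell\delta)$,*
$$\kappa\ge\varphi\ell\,\frac{T-3}{T+2D}.$$

**Proof.** Suppose that a ring is wound at time $t$. Put $x_0=\psi_0(t)$ and $x_i=x_{i-1}+\{\psi_i(t)-\psi_{i-1}(t)\}$ for $0<i<\ell$. Extend the sequence by $x_{i+\ell}=x_i+1$. All its increments, including $x_\ell-x_{\ell-1}$, are at least $1/(2\ell)$.

With link indices taken modulo $\ell$, the time $t+x_i/w_i$ is a tick of link $i$. As long as $x_i<(1-\delta)T$,
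$$\frac{x_{i-1}}{w_{i-1}}\le\frac{x_{i-1}}{1-\delta}<x_{i-1}+\delta T\le x_i\le\frac{x_i}{w_i}<T.$$
These ticks form a chain in $[t,t+T)$. There are at least $\ell(\lfloor(1-\delta)T\rfloor-1)\ge\ell(T-3)$ of them. So $\bar H(T)\ge\varphi\ell(T-3)$, and (3) applies. □

**LEMMA D.2.** *For even $\ell\le n$, the mesh contains at least $n^2/(8\ell)$ link-disjoint rings of length $\ell$ with the following property. If $r\ge2$ and $\ell\ge6(r-1)$, every path of at most $r$ links meets each ring within $r$ cyclically consecutive links.*

**Proof.** Put $a=\ell/2$. Number the boundary nodes of a square of side $a$ cyclically as $v_0,\dots,v_{4a-1}$. The links $(v_{2i},v_{2i+1})$ form a ring.

A block of $2a\times2a$ nodes contains $a$ edge-disjoint such squares, with lower left corners $(j,j)$ for $0\le j<a$. Disjoint blocks give $a\lfloor n/(2a)\rfloor^2\ge n^2/(8\ell)$ rings.

If one link hears another, their transmitters are within grid distance two. The transmitters on a path of at most $r$ links are therefore within distance $2(r-1)<a$ of each other. Two boundary nodes this close lie on the same side or on adjacent sides of the square, where boundary distance equals grid distance. Thus the ring links on the path have pairwise cyclic distance at most $r-1$. Since $\ell\ge6(r-1)$, they lie within $r$ consecutive positions. □

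**Proof of Theorem 6.1.** (a) Order the links along a directed Euler circuit of the mesh. Consecutive links, including the last and the first, share a node. All ticks then form one chain, so $\kappa=L$.

For (b) and (c), use the rings of Lemma D.2. The mesh has $D\le2n$. Lemma D.1 with $\delta=n^{-3}$ and $T=n^2/2$ gives
$$\kappa\ge(1-O(1/n))\,\varphi\ell.\tag{5}$$

(b) Let $\ell$ be the largest even integer with $(2\ell)^\ell\le n^2/\ln n$. Then $\ell=(1+o(1))g(L)$. By equidistribution, the rings are wound independently, each with density $(2\ell)^{1-\ell}$. Therefore
$$\varphi\ge1-\exp\left(-\frac{n^2}{4(2\ell)^\ell}\right)\ge1-n^{-1/4}.$$
Combine (5) with Theorem 4.1.

(c) Generic weights are $r$-independent, so (b) supplies the term $g(L)$. It remains to find weights with $\kappa=\Omega(x)$, where $x=n^{2/r}\ge L^{1/r}/2$. If $x<12(r-1)$, then $x\ln x\le24\ln n$, so $x=O(g(L))$ and (b) suffices.

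Otherwise, let $\ell$ be the largest multiple of $2(r-1)$ not exceeding $x/2$. Then $\ell\ge6(r-1)$ and $x/3\le\ell\le n$. Give each ring its own parameters $\omega,\gamma_0,\dots,\gamma_{r-2}$, and set
$$w_0=\omega,\qquad w_i=w_{i-1}-\gamma_{i\bmod(r-1)}\quad(0<i<\ell).$$
Choose all these parameters, together with the weights outside the rings, to be independent over $\mathbb Q$ and to put every weight in $(1-n^{-3},1)$. This is possible because the second requirement defines a nonempty open set.

We check $r$-independence. Take $r$ cyclically consecutive weights of a ring. Since $r-1$ divides $\ell$, their successive differences $w_{i-1}-w_i$ have indices covering each residue modulo $r-1$ once. Each difference equals the corresponding $\gamma_j$, with the possible exception of
$$w_{\ell-1}-w_0=\gamma_0-\frac\ell{r-1}\sum_j\gamma_j.$$
Here $\gamma_0$ has a nonzero coefficient. The rational span of the $r$ weights thus contains every $\gamma_j$, and then also $\omega$. So these weights are independent. Different rings use disjoint sets of parameters, and Lemma D.2 now gives $r$-independence.

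From the TDMA start, a ring is wound whenever all its $r-1$ numbers $\{\gamma_jt\}$ lie in $[1/(2\ell),1/\ell]$. These numbers are jointly equidistributed over all rings, so
$$\varphi\ge1-\exp\left(-\frac{n^2}{4(2\ell)^r}\right)\ge1-e^{-1/4}.$$
By (5), $\kappa=\Omega(x)$.

(d) The weights are almost surely generic. A chain of a submesh is a chain of the mesh. By (b), an $m\times m$ submesh with all weights in $[1-m^{-3},1]$ therefore forces $\kappa=\Omega(g(m))$ for large $m$.

Such a submesh always exists for $m=\min\{n,\lfloor\eta^{-1/3}\rfloor\}$. For $m=\lfloor(\ln n)^{1/3}\rfloor$, each of $\lfloor n/m\rfloor^2$ disjoint submeshes qualifies independently with probability at least $m^{-12m^2}=n^{-o(1)}$. So one qualifies with probability tending to one. The larger of the two values of $m$ satisfies $\ln m=\Omega(\ln\min\{L,\ln L/\eta\})$, which proves the claim. □

**REMARK (networks without polynomial growth).** Attach a cycle of $\ell=\lfloor g(N)/4\rfloor$ nodes to each leaf of a complete binary tree with $N$ leaves. Use links in both directions, with independent uniform weights in $[1/2,1]$. Each cycle supplies a ring of length $\ell$, and $D=O(\ln N)$.

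Take $T=D+6$ and $\delta=1/(2\ell T)$. A ring has all its weights in $[1-\delta,1]$ with probability $(\ell T)^{-\ell}\ge N^{-1/2-o(1)}$. With high probability, at least $N^{1/3}$ rings qualify. They are wound independently, each with density $(2\ell)^{1-\ell}=N^{-1/4+o(1)}$, so $\varphi\to1$. Lemma D.1 gives $\kappa\ge\varphi\ell/3=\Omega(g(L))$.
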